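# Sequential Hierarchical Clustering of Data Streams: Sharper Guarantees and Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical clustering algorithms that insert points of $\mathbb R^d$ one at a time, never restructure the tree, and are insensitive to arrival order. For Moseley–Wang revenue with Euclidean similarities, the best known unconditional ratio in this model was $\frac13+\Omega(d^{-3})$. We raise it to $\frac13+\Omega(d^{-1/3})$ and prove that this rate is optimal among all such algorithms. We also improve the six numerical approximation ratios of Rajagopalan et al. (2021). Four improve in both $\ell_1$ and $\ell_2$ through a new analysis. The other two improve in $\ell_2$, by a small absolute constant, through a new algorithm.

## 1. Introduction

Hierarchical clustering (HC) arranges a dataset as the leaves of a binary tree, so that similar items share small subtrees. When the data form a stream, one would like to attach each new item without disturbing the existing tree. One would also like the result to be unaffected by the order of the stream.

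Rajagopalan et al. (2021), henceforth R21, formalized these requirements as the *sequential property*. They analyzed two algorithms that have it: the Random Cut Tree (RCT) of Guha et al. (2016) for $\ell_1$, and their own Uniform Radial Random Hyperplane algorithm (URRH) for $\ell_2$.

Their guarantees are of two kinds. Theorems 4.6 and 5.2 of R21 give constant ratios, two of which need an assumption on the average distance. Their Theorem 5.3 drops that assumption for Moseley–Wang (MW) Revenue. It gives URRH the ratio $\frac13+\frac1{31d^3}$ on $n\ge(9+\frac{38}{d-3.98})d$ points, for $d>3$.

**Contributions.** We improve both kinds of guarantee in the same model.

(i) For every $n\ge d+2$, URRH has MW Revenue ratio at least
$$\frac13+\frac1{20}\left(\frac{n-d-1}{(d+1)(n-1)}\right)^{1/3}.$$
No sequential algorithm does better, apart from the constant $\frac1{20}$ (Theorem 3.1).

(ii) In $\ell_1$, R21 give no unconditional bound above $\frac13$ for general $d$. We prove $\frac13+\Omega((d\log d)^{-1/3})$ for RCT, which is optimal up to the logarithm (Theorem 3.2).

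(iii) We sharpen four of the constants for both RCT and URRH (Theorem 4.1).

(iv) The other two numerical constants are tight for those algorithms. A new sequential algorithm beats both in $\ell_2$, in every dimension (Theorem 5.1). For MW Cost, no such improvement is possible in $\ell_1$ (Theorem 5.2).

| Case | Objective | Weights | R21 | This paper |
|---|---|---|---|---|
| 1* | MW Revenue | $D-d_{xy}$ | $\sqrt3-1\approx0.732$ | $0.735$ |
| 2* | Dasgupta Cost | $D-d_{xy}$ | $2$ | $5/3$ |
| 3 | CKMM Revenue | $d_{xy}$ | $2\sqrt6-4\approx0.899$ | $0.901$ |
| 4 | MW Cost | $d_{xy}$ | $2$ | $2-\gamma$ in $\ell_2$ |
| 5 | MW Revenue | $1/d_{xy}$ | $4\sqrt6-9$ | $4\sqrt6-9+\gamma$ in $\ell_2$ |
| 6 | Dasgupta Cost | $1/d_{xy}$ | $3/2$ | $1.456$ |

Table 1: Approximation ratios, numbered as in R21. Here $d_{xy}$ is distance, $D$ is the diameter, and $\gamma>0$ is an absolute constant. Starred cases use Assumption 2.3. Our bounds in cases 1, 2, 3 and 6 are stated for $n\ge5$.

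The constant $\gamma$ is extremely small. We do not improve the two kernel-dependent bounds of R21 (their cases 7 and 8).

**Related work.** The objectives come from Dasgupta (2016), Moseley & Wang (2017), Cohen-Addad et al. (2019) and R21. We know of no earlier improvement on R21 within the sequential model.

*General weights.* Offline, Alon et al. (2020) obtain ratio $0.585$ for MW Revenue. Online, Menon et al. (2019) obtain $\frac13$ under a separation assumption.

*Metric-based weights.* Offline approximation schemes exist for metric CKMM Revenue (Azar & Vainstein, 2023) and for MW Revenue with suitable similarities in bounded doubling dimension (Vainstein et al., 2021). These offline ratios are better than ours, but the algorithms are not sequential. Theorem 3.1 shows that a gap between the models is unavoidable.

*Borrowed tools.* The triplet form of the objectives appears in Wang & Wang (2018) and Charikar et al. (2019). Lemma A.2 is the trace argument of Welch (1974), and Lemma A.3 is in the spirit of Alon & Pudlák (2003). Positive definiteness of collision probabilities underlies the hashing lower bound of O'Donnell et al. (2014). Lemma A.5 is an elementary quantitative form of the smoothness of positive definite functions on spheres (Ziegel, 2014). Averaging over small subsets follows the flag algebra method (Razborov, 2007). Our timed cuts and insertion rule follow STIT and Mondrian processes (Nagel & Weiss, 2005; Lakshminarayanan et al., 2014).

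## 2. Preliminaries and basic notation

The input $X$ consists of $n\ge3$ points of $\mathbb R^d$, with distances $d_{xy}$ and diameter $D>0$. Points may repeat, except when the weights are $1/d_{xy}$. For a binary tree $T$ on $X$, let $|T_{xy}|$ count the leaves below the lowest common ancestor of $x$ and $y$. With similarities $w_{xy}$ and sums over unordered pairs, the objectives are:

- MW Revenue, $\mathrm{Rev}_S(T)=\sum w_{xy}(n-|T_{xy}|)$;
- Dasgupta Cost, $\sum w_{xy}|T_{xy}|$;
- CKMM Revenue, $\sum d_{xy}|T_{xy}|$;
- MW Cost, $\sum d_{xy}(n-|T_{xy}|)$.

The *ratio* of an algorithm on an input is its expected value divided by the optimal value $\mathrm{Opt}$.

Write $xy|z$ if $z$ lies outside $T_{xy}$. We then say that this triplet *keeps* the pair $xy$ and *splits* the other two pairs. The two MW objectives equal the sum, over triplets, of the weight of the kept pair. The other two objectives equal twice the total weight plus the sum, over triplets, of the weights of the split pairs.

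**Definition 2.1.** *A sequential algorithm assigns to every finite input $X$ a random binary tree $A(X)$. Its law is a Borel function of the points and does not depend on their order. For every $Y\subseteq X$, the restriction of $A(X)$ to $Y$ has the law of $A(Y)$.*

Apart from measurability, this is the order-independent sequential property of R21. Their property implies ours, because we can insert $Y$ first and later insertions leave the restriction unchanged. Conversely, one can insert $x$ by sampling $A(X\cup\{x\})$ conditionally on its restriction to $X$.

RCT and URRH recursively cut the current set by a random hyperplane meeting its convex hull. RCT uses Lebesgue measure on axis-parallel hyperplanes, and URRH uses the isometry-invariant measure. Distances are in $\ell_1$ for RCT and in $\ell_2$ for URRH. We denote the sides of a triplet by $a\ge b\ge c$, and put $S=(a+b+c)/2$.

**Fact 2.2** (R21, Theorem 3.1 and Lemmas 4.8 and C.2)**.** *RCT and URRH are sequential. If $S>0$, they keep side $e$ with probability $1-e/S$.*

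Triplets with $S=0$ have the same value in every tree, and we interpret terms such as $c^2/S$ as zero for them.

**Assumption 2.3** (R21, Assumption 4.4)**.** *The average of $S$ over all triplets is at most $D$.*

## 3. Unconditional MW Revenue approximation

In this section the objective is MW Revenue with $w_{xy}=D-d_{xy}$, and Assumption 2.3 is not used. Set
$$\kappa=\frac{n-d-1}{(d+1)(n-1)}.$$

**Theorem 3.1.** *The following hold for Euclidean distances, with an absolute constant $C$.*

*(a) If $n\ge d+2$, URRH has ratio at least $\frac13+\frac1{20}\kappa^{1/3}$ on every input.*

*(b) If $n\ge d+2$, every sequential algorithm has ratio at most $\frac13+C\kappa^{1/3}$ on some $n$-point input in $\mathbb R^d$.*

*(c) If $d\ge10$ and $3\le n\le d+1$, no sequential algorithm guarantees a ratio above $\frac13$.*

In particular, the optimal ratio is $\frac13+\Theta(d^{-1/3})$ whenever $n\ge2d+1$.

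**Theorem 3.2.** *Consider $\ell_1$ distances and let $J=\lceil\log_2(4d)\rceil$. If $n\ge1024dJ$, RCT has ratio at least $\frac13+\frac1{128}(dJ)^{-1/3}$. For every $n\ge d$, every sequential algorithm has ratio at most $\frac13+O(d^{-1/3})$ on some $n$-point input.*

The guarantees combine two sources of revenue beyond $\mathrm{Opt}/3$. Unequal weights in a triplet bias the cut towards the right choice. A triplet with two large weights pays even when the choice is wrong. A rank argument forces a large second moment of the weights, and balancing the two sources gives the cube root.

The impossibility results show that shortening one side of an equilateral triangle by a fraction $\delta$ raises its chance of being kept by only $O(\delta)$, on average over placements. Proofs are in Appendix A.

## 4. Sharper random hyperplane approximation

The constants of R21 come from the worst single triplet. In four cases, the triplets of an input cannot all be worst at once.

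**Theorem 4.1.** *For $n\ge5$ and every $d$, both RCT and URRH have ratio*

- *at least $0.735$ in case 1 of Table 1, under Assumption 2.3;*
- *at most $5/3$ in case 2, under Assumption 2.3;*
- *at least $0.901$ in case 3;*
- *at most $1.456$ in case 6.*

Cases 1 and 3 follow from an inequality on five points. Case 2 uses a lower bound on the optimum, and case 6 uses a charging argument along the optimal tree. Proofs are in Appendix B.

## 5. Twin hyperplane approximation

In cases 4 and 5, three-point inputs attain or approach the bounds of R21, so a different algorithm is needed. Ours occasionally follows a hyperplane with a parallel twin.

Fix $\epsilon\in(0,1]$ and $\lambda>0$. Let $\nu$ be the law of $g\sim N(0,\frac\pi2I_d)$, so that $\mathbb E|g\cdot v|=\|v\|_2$. A *cutter* is a point $(t,g,s)$ of a Poisson process on $(0,\infty)\times\mathbb R^d\times\mathbb R$ with intensity $dt\,\nu(dg)\,ds$. Its *time* is $t$, and its *leading hyperplane* is $\{g\cdot x=s\}$. Independently with probability $\epsilon$, it also has the *twin* $\{g\cdot x=s+\lambda/t\}$.

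The algorithm calls $\mathrm{TWIN}(X,0)$, where $\mathrm{TWIN}(U,t_0)$ acts as follows.

1. If all points of $U$ coincide, return a uniformly random binary tree on $U$.
2. From a fresh process, take the first cutter after $t_0$ that has a hyperplane meeting $\mathrm{Conv}(U)$. Let $t$ be its time.
3. Split $U$ by the leading hyperplane, and then by the twin if there is one. Omit splits with an empty side.
4. Recurse independently on the two or three parts, starting at time $t$.

**Theorem 5.1.** *There are absolute constants $\epsilon,\lambda,\gamma>0$ for which TWIN is sequential and, for Euclidean distances in every dimension, has ratio at most $2-\gamma$ in case 4 and at least $4\sqrt6-9+\gamma$ in case 5. It also meets the four bounds of Theorem 4.1 to within $2\cdot10^{-4}$.*

Thus, for $n\ge5$, one Euclidean algorithm improves all six constants. The next result separates the two norms.

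**Theorem 5.2.** *As $d\to\infty$, every sequential algorithm for $\ell_1$ distances has MW Cost ratio at least $2-o(1)$ on some three-point input.*

Both theorems are proved in Appendix C.

## 6. Conclusions and open questions

We determined how far a sequential algorithm can exceed ratio $\frac13$ for Euclidean MW Revenue, up to a constant factor. We also showed that independent hyperplanes are not optimal in Euclidean space. The optimal Euclidean constants in Table 1 remain open.

Theorem 3.2 leaves a logarithmic gap. The logarithm cannot simply be deleted from Lemma A.3, since $\ell_1^d$ has equilateral sets of superlinear size (arXiv:2612.20038). Our impossibility results do not cover algorithms that depend on the arrival order or restructure the tree.

## References

Alon, N., Azar, Y., and Vainstein, D. Hierarchical clustering: A 0.585 revenue approximation. *COLT*, 2020.

Alon, N. and Pudlák, P. Equilateral sets in $\ell_p^n$. *GAFA*, 2003.

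Azar, Y. and Vainstein, D. Multi layer peeling for linear arrangement and hierarchical clustering. arXiv:2305.01367, 2023.

Charikar, M., Chatziafratis, V., Niazadeh, R., and Yaroslavtsev, G. Hierarchical clustering for Euclidean data. *AISTATS*, 2019.

Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., and Mathieu, C. Hierarchical clustering: Objective functions and algorithms. *J. ACM*, 2019.

Dasgupta, S. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

Guha, S., Mishra, N., Roy, G., and Schrijvers, O. Robust random cut forest based anomaly detection on streams. *ICML*, 2016.

Harper, L. H. Optimal assignments of numbers to vertices. *J. SIAM*, 1964.

*Kusner's conjecture is false for $p=1$: Equilateral sets beyond every linear bound.* arXiv:2612.20038, 2026.

Lakshminarayanan, B., Roy, D. M., and Teh, Y. W. Mondrian forests: Efficient online random forests. *NIPS*, 2014.

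Menon, A. K., Rajagopalan, A., Sumengen, B., Citovsky, G., Cao, Q., and Kumar, S. Online hierarchical clustering approximations. arXiv:1909.09667, 2019.

Moseley, B. and Wang, J. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. *NIPS*, 2017.

Nagel, W. and Weiss, V. Crack STIT tessellations. *Adv. Appl. Probab.*, 2005.

O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 2014.

Rajagopalan, A., Vitale, F., Vainstein, D., Citovsky, G., Procopiuc, C. M., and Gentile, C. Hierarchical clustering of data streams: Scalable algorithms and approximation guarantees. *ICML*, 2021.

Razborov, A. Flag algebras. *J. Symbolic Logic*, 2007.

Vainstein, D., Chatziafratis, V., Citovsky, G., Rajagopalan, A., Mahdian, M., and Azar, Y. Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639, 2021.

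Wang, D. and Wang, Y. An improved cost function for hierarchical cluster trees. arXiv:1812.02715, 2018.

Welch, L. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

Ziegel, J. Convolution roots and differentiability of isotropic positive definite functions on spheres. *Proc. AMS*, 2014.

## A. Supplementary material for Section 3

Normalize $D=1$. Let $\mu$ and $\sigma^2$ be the averages of $w_{xy}$ and $w_{xy}^2$ over pairs of distinct items.

### A.1. The guarantees

**Lemma A.1.** *If $h\ge1/(n-1)$ and $\sigma^2\ge h^3/4$, then RCT and URRH have ratio at least $\frac13+\frac h{20}$.*

*Proof.* Consider a triplet with weights $u\ge v\ge s$ in $[0,1]$. Put $Q=u^2+v^2+s^2$ and $R=uv+us+vs$. By Fact 2.2, its expected revenue is
$$\frac{u+v+s}3+\frac{2(Q-R)}{3S}\ \ge\ \frac{u+v+s}3+\frac{Q-R}9\ \ge\ \frac u3+\frac{Q+v+2s}9 .$$
Here we used $S\le\frac32$, $Q\ge R$ and $R\le2v+s$.

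Let $m$ be the average of $\min(w_{xy},w_{xz})$ over distinct $x,y,z$. The triplet averages of $Q$ and $v+2s$ are $3\sigma^2$ and $3m$. The average of $u$ is at most $3\mu$, and $\mathrm{Opt}\le\sum u$. Hence the ratio is at least
$$\frac13+\frac{\sigma^2+m}{9\mu}.\tag{1}$$

Fix an item, and sort its $N=n-1$ incident weights as $u_1\ge\dots\ge u_N$. Put $r_j=(j-1)/(N-1)$. The average of $\min(u_i,u_j)$ over $i<j$ equals $\frac1N\sum_j2r_ju_j$. Also,
$$(h-2r_j)u_j\le u_j^2+\tfrac14(h-2r_j)_+^2 .$$
Average over $j$ and over items, and bound the sum of the last terms for $j\ge2$ by an integral. This gives
$$h\mu-m\le\sigma^2+\frac{h^2}{4N}+\frac{h^3}{24}\le\frac{13}6\sigma^2 .$$
So $(\sigma^2+m)/(9\mu)\ge2h/39\ge h/20$, and (1) finishes the proof. ∎

**Lemma A.2.** *For Euclidean distances, $\sigma^2\ge\kappa/4$.*

*Proof.* Let $G_{xy}=1-\|x-y\|_2^2$. The quadratic form of $G$ vanishes on
$$\Big\{(v_x):\ \sum_x v_x=0,\ \sum_x v_xx=0\Big\},$$
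a subspace of codimension at most $d+1$. So $G$ has at most $d+1$ positive eigenvalues. Their sum is at least $\operatorname{tr}G=n$, and therefore $\sum_{x,y}G_{xy}^2\ge n^2/(d+1)$.

After removing the diagonal, the average of $G_{xy}^2$ is at least $\kappa$. Finally, $0\le G_{xy}=w_{xy}(2-w_{xy})\le2w_{xy}$. ∎

If $n\ge d+2$, then $\kappa\ge(n-1)^{-2}$. Lemma A.1 with $h=\kappa^{1/3}$ proves **Theorem 3.1(a)**.

**Lemma A.3.** *For $\ell_1$ distances, $\sigma^2\ge\frac1{512dJ}-\frac1n$.*

*Proof.* Work in $L^2(X)$ with the uniform probability measure $|\cdot|$. Let $x,y$ be independent and uniform. It suffices to show that $\mathbb Ew_{xy}^2\ge1/(512dJ)$.

For each coordinate $i$ and each threshold $t$ in its range, let $B=B(i,t)$ be a smaller side of the cut. Put
$$f_B=1_B-|B|,\qquad K(x,y)=\sum_i\int f_B(x)f_B(y)\,dt .$$
Then $w_{xy}=1-K(x,x)-K(y,y)+2K(x,y)$. The kernel $K$ is orthogonal to every function of one variable. Hence
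$$\mathbb Ew=1-2\operatorname{tr}K,\qquad \mathbb Ew^2\ge4\,\mathbb EK^2,$$
where $\operatorname{tr}K=\mathbb EK(x,x)$. If $\operatorname{tr}K\le\frac14$, then $\mathbb Ew^2\ge\frac14$ and we are done. Assume otherwise.

Each coordinate has range at most $1$. So the sets with $|B|\le2^{-J-1}$ contribute at most $\frac18$ to the trace. Classify the other sets by coordinate, by side, and by the $j\in\{1,\dots,J\}$ with $2^{-j-1}<|B|\le2^{-j}$. There are at most $2dJ$ classes, and each is nested. If $A$ is the largest set in the class of $B$, then
$$\frac{\langle f_A,f_B\rangle^2}{\|f_A\|^2\|f_B\|^2}=\frac{|B|(1-|A|)}{|A|(1-|B|)}\ge\frac14 .$$

Let $\Pi$ be the orthogonal projection onto the span of these $f_A$. Then $\operatorname{tr}(\Pi K)\ge\frac14\cdot\frac18$. Cauchy–Schwarz gives $\operatorname{tr}(\Pi K)^2\le2dJ\,\mathbb EK^2$, and the claim follows. ∎

For $n\ge1024dJ$, Lemma A.1 with $h=(256dJ)^{-1/3}$ proves **the first part of Theorem 3.2**.

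### A.2. The impossibility results

We use the following observation twice. Fix a leaf $z$. On the other leaves, "$x=y$ or $xy|z$" is an equivalence relation. Therefore, for any random tree,
$$\text{the matrix }\big(\Pr[xy|z]\big)_{x,y}\text{, with ones on the diagonal, is positive semidefinite.}\tag{2}$$

**Lemma A.4.** *Let $n\ge M\ge2k$, $k\ge8$ and $0<\delta<1$. Divide $M$ sites into $k$ groups as evenly as possible. Place the sites randomly, with distance $1-\delta$ within groups and $1$ between groups. Suppose a sequential algorithm has $\Pr[xy|z]\le\frac13+\theta$, with $\theta\ge0$, whenever $x,y$ are distinct sites of one group and $z$ is in another. Then on some $n$-point input its ratio is at most*
$$\frac13+O\Big(\theta+\frac1k+\frac{k(n-M)}{\delta Mn}\Big).$$

*Proof.* Spread $n$ items evenly over the sites. Each group holds at most $4n/k$ items. The number $Z$ of coincident pairs is at most $(n-M)n/M$. The total weight $W$ is at least $\delta n(n/k-1)/2\ge\delta n^2/(4k)$.

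Making each group a subtree shows that $\mathrm{Opt}\ge(1-4/k)nW$. By the restriction property,
$$\mathbb E\,\mathrm{Rev}_S=\sum_{\{x,y\}}w_{xy}\sum_z\Pr[xy|z]\le nZ+nW\Big(\frac4k+\frac13+\theta\Big).$$
Divide by $\mathrm{Opt}$, which does not depend on the placement. Some placement is no better than the average. ∎

**Lemma A.5.** *Let $f:[-1,1]\to[0,1]$ be Borel. If $f(u\cdot v)$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^{10}$, then $f$ is $L$-Lipschitz on $[\frac12,\frac34]$ for an absolute constant $L$.*

*Proof.* For finite signed measures put $\langle\alpha,\beta\rangle=\iint f(u\cdot v)\,d\alpha\,d\beta$. This form is positive semidefinite. To see this, sample $r$ independent points from the normalization of $|\alpha|$ and attach their signs. Take the expectation of the resulting quadratic form, divide by $r^2$, and let $r\to\infty$.

Fix a unit vector $u_0$, and let $\alpha_t$ be uniform on $\{u:u\cdot u_0=t\}$. Cauchy–Schwarz against the point mass at $u_0$ gives
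$$|f(t)-f(t')|^2\le F(t,t)+F(t',t')-2F(t,t'),\qquad F(t,t')=\langle\alpha_t,\alpha_{t'}\rangle .$$

One coordinate of a uniform unit vector in $\mathbb R^9$ has density $\phi(s)\propto(1-s^2)_+^3$, which is $C^2$ on $\mathbb R$. With $q=\sqrt{(1-t^2)(1-t'^2)}$,
$$F(t,t')=\int_{-1}^1f(s)\,\frac1q\,\phi\Big(\frac{s-tt'}q\Big)\,ds .$$
Hence $|\partial_1\partial_2F|\le L^2$ on $[\frac12,\frac34]^2$, with $L$ independent of $f$. The second difference above is the integral of $\partial_1\partial_2F$ over a square of side $|t-t'|$. ∎

*Proof of Theorem 3.1(b) and (c).* Suppose first that $d\ge10$. Let $Q$ be a uniformly random orthogonal matrix, and let $\xi$ be independent and uniform in a ball of radius $R$. For unit vectors with $u\cdot v=t<1$, define
$$f_R(t)=\Pr[xy|z],\qquad (x,y,z)=(\xi+Qu,\ \xi+Qv,\ \xi),$$
and set $f_R(1)=1$. By (2) and the restriction property, Lemma A.5 applies to $f_R$.

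Place a fixed finite configuration by the map $p\mapsto\xi+Qp$. A bounded shift changes the law of $\xi$ by $o(1)$ in total variation as $R\to\infty$. So every triplet with $d_{xz}=d_{yz}=1$ has
$$\Pr[xy|z]=f_R(1-d_{xy}^2/2)+o(1).$$
Summing over the three outcomes of a unit equilateral triangle gives $f_R(\frac12)=\frac13+o(1)$. Thus, if $d_{xy}=1-\delta$ with $0<\delta\le\frac14$ and $R$ is large,
$$\Pr[xy|z]\le\tfrac13+(L+1)\delta.\tag{3}$$

Any division of $M\le d+1$ sites into groups can be realized with distances $1-\delta$ and $1$. Using orthonormal vectors $v_i,v'_j$, send site $i$ of group $j$ to
$$\tfrac1{\sqrt2}\Big((1-\delta)v_i+\sqrt{1-(1-\delta)^2}\,v'_j\Big).$$
These points span an affine space of dimension at most $d$.

For (c), take $n$ sites with one group of size two and all other groups singletons. Only one pair has positive weight. Apply (3) and let $\delta\to0$.

For (b), we may assume $\kappa<10^{-3}$, since otherwise $C=7$ suffices. As $\kappa\ge(d+1)^{-2}$, this forces $d\ge31$. Take $M=d+1$, $k=\lfloor\kappa^{-1/3}\rfloor$ and $\delta=1/k$. Then $10\le k\le M^{2/3}\le M/2$. Lemma A.4 and (3) give ratio at most $\frac13+O(1/k+k^2\kappa)=\frac13+O(\kappa^{1/3})$. ∎

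*Proof of the second part of Theorem 3.2.* We may assume $d\ge4096$. Let $k=2^j$ be the largest power of two with $8k^3\le d$. Put $M=4k^3$ and $M'=4k^2$. We use sign vectors of length $M+M'\le d$, placed by a uniformly random signed permutation of these coordinates.

Two ordered triplets of sign vectors with equal inner products differ by such a permutation. So when $x\cdot z=y\cdot z=0$, we may write $\Pr[xy|z]=f(x\cdot y)$. By symmetry, $f(0)=\frac13$.

Let $h_i$ and $h'_i$ be the rows of the Walsh–Hadamard matrices of orders $M$ and $M'$. Index the first $M$ coordinates by bit strings $u$, and consider the bent function $\beta(u)=(-1)^{u_1u_2+\dots+u_{2j-1}u_{2j}}$. It has $k^2$ nonzero Fourier coefficients, each $\pm1/k$. After reordering and negating rows, $\beta=\frac1k\sum_{i\le k^2}h_i$.

Put $y_i=(h_i,h'_i)$ for $i\le2k^2+1$, and let $z=y_{2k^2+1}$ and $x=(\beta,h'_{2k^2+2})$. The $y_i$ are mutually orthogonal. Also, $x\cdot y_i=M'$ for $i\le k^2$, and $x\cdot y_i=0$ otherwise.

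Apply Cauchy–Schwarz for the matrix (2) to two vectors. The first is the indicator of $x$. The second is $+1$ on $y_1,\dots,y_{k^2}$ and $-1$ on the next $k^2$ points. We obtain
$$k^2\big(f(M')-\tfrac13\big)\le\sqrt{4k^2/3},$$
so $f(M')\le\frac13+\frac2k$.

Now send site $i$ of group $l$ to $(h_i,h'_l)$. The $\ell_1$ distances are $M$ within groups and $M+M'$ between groups. Up to scale, Lemma A.4 applies with $\delta=1/(k+1)$ and $\theta=2/k$. It gives ratio at most $\frac13+O(1/k)=\frac13+O(d^{-1/3})$. ∎

## B. Supplementary material for Section 4

### B.1. Cases 1 and 3

By Fact 2.2, the expected total length of the split pairs of a triplet is $V=(a^2+b^2+c^2)/S$.

**Lemma B.1.** *Let $(\alpha,\beta)$ be $(0.099,0)$ or $(0.1325,0.1325)$. For every binary tree $T$ on $n\ge5$ points,*
$$\sum_{xy|z\text{ in }T}\big[V-(1-\alpha)(d_{xz}+d_{yz})-\beta d_{xy}\big]\ge0 .$$

*Proof.* By averaging over five-element subsets, it suffices to treat $n=5$.

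Let $\mathbf d=(d_{xz},d_{yz},d_{xy})$. For any $v\in\mathbb R^3$, expanding $\|\mathbf d-2Sv\|^2\ge0$ gives $V\ge4v\cdot\mathbf d-4S\|v\|^2$. Take
$$v=\Big(\frac{1-\theta}2-\frac\tau4,\ \frac{1-\theta}2+\frac\tau4,\ \theta\Big).$$
The bracket in the lemma is then at least
$$\Big(\alpha-3\theta^2-\tau-\frac{\tau^2}4\Big)d_{xz}+\Big(\alpha-3\theta^2+\tau-\frac{\tau^2}4\Big)d_{yz}+\Big(2-3(1-\theta)^2-\beta-\frac{\tau^2}4\Big)d_{xy}.\tag{4}$$

There are three tree shapes on five leaves. Table 2 chooses $(\theta,\tau)$ for every triplet, up to automorphisms of the tree.

| Shape | Triplet $xy\mid z$ | $\alpha=0.099$ | $\alpha=0.1325$ |
|---|---|---|---|
| I: ((((1,2),3),4),5) | $12\mid3$ | .23 | .26 |
| | $12\mid4$ | .18 | .21 |
| | $12\mid5$ | .15 | .17 |
| | $13\mid4$ | (.20, .01) | (.23, .01) |
| | $13\mid5$ | (.18, .004) | (.21, .01) |
| | $14\mid5$ | (.19, .015) | (.22, .02) |
| | $34\mid5$ | .19 | .22 |
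| II: (((1,2),(3,4)),5) | $12\mid3$ | .21 | .24 |
| | $12\mid5$ | .14 | .16 |
| | $13\mid5$ | .198 | .23 |
| III: (((1,2),3),(4,5)) | $12\mid3$ | .246 | .28 |
| | $12\mid4$ | .154 | .179 |
| | $13\mid4$ | (.192, .013) | (.222, .017) |
| | $45\mid1$ and $45\mid3$ | .184 | .212 |

Table 2: Choices of $(\theta,\tau)$. A single number is $\theta$, with $\tau=0$.

Sum (4) over the ten triplets. Each distance receives three coefficients, and Table 3 lists their totals.

| Shape | Pairs | $\alpha=0.099$ | $\alpha=0.1325$ |
|---|---|---|---|
| I | 12, 13, 14, 34, 15, 35, 45 | 366, 30, 24, 96, 49, 22, 19 | 207, 136, 61, 98, 31, 76, 17 |
| II | 12, 13, 15 | 366, 37, 29 | 201, 82, 33 |
| III | 12, 13, 14, 34, 45 | 1, 1, 6, 1, 72 | 30, 4, 16, 8, 140 |

Table 3: Total coefficients for all pairs up to automorphism, multiplied by $10^4$ and rounded down.

For example, pair 14 in shape III with $\alpha=0.099$ receives $0.027852-0.02463425-0.002568=0.00064975$. All totals are positive, which proves the lemma. ∎

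Apply the lemma to an optimal tree. The first choice of $(\alpha,\beta)$ gives case 3, since the remaining term $2\sum d_{xy}$ is common to all trees.

The second choice can be rewritten as $\sum(V-S)\ge0.735\sum(S-d_{xy})$. In case 1,
$$\mathbb E\,\mathrm{Rev}_S=\sum(V-S)+\sum(D-S),\qquad \mathrm{Opt}=\sum(S-d_{xy})+\sum(D-S).$$
Assumption 2.3 says that $\sum(D-S)\ge0$, so case 1 follows. ∎

### B.2. Case 2

Normalize $D=1$, and let $W$ be the total weight. Keeping side $e$ costs $e+2(1-S)$. So, summing over triplets,
$$B:=2W+\sum\big(c+2(1-S)\big)\le\mathrm{Opt}.$$
Assumption 2.3 gives $\sum c\le B$ and $\sum S\le\binom n3$. It also gives $W\ge n(n-1)/6$, since the average distance is at most $\frac23$.

For a triplet with weights $u\ge v\ge s$,
$$c+2(1-S)=v+s\ge\tfrac23(v+2s)\ge\tfrac23(uv+us+vs).$$
By Cauchy–Schwarz,
$$\sum(uv+us+vs)=\frac12\sum_x\Big[\Big(\sum_{y\ne x}w_{xy}\Big)^2-\sum_{y\ne x}w_{xy}^2\Big]\ge\frac{2W^2}n-W .$$
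Hence $B\ge\frac{4W^2}{3n}\ge\frac{n(n-1)^2}{27}\ge\frac29\binom n3$.

By Fact 2.2, the expected length of the kept side exceeds $c$ by
$$c-\frac{3c^2+(a-b)^2}{2S}\le\frac c3+\frac{2S}{27},$$
where the inequality follows from $(c-2S/9)^2\ge0$. The expected cost is therefore at most $B+\frac B3+\frac2{27}\binom n3\le\frac53B$. ∎

### B.3. Case 6

Side $e$ is split with probability $e/S$, so a triplet has expected cost $3/S$. For $\theta\in[0,1]$, Cauchy–Schwarz gives
$$\frac3S\le\frac32(1-\theta)^2(w_{xz}+w_{yz})+6\theta^2w_{xy}.\tag{5}$$
Let $T$ be optimal. For $xy|z$ in $T$, choose
$$\theta=\frac{|T_{xy}|}{12\sqrt{MM'}},$$
where $M=|T_{xz}|$ and $M'$ is the size of the child of $T_{xz}$ containing $x$ and $y$.

Sum (5) over triplets and add $2\sum w_{xy}$. Fix a pair $xy$ and put $m=|T_{xy}|$. It suffices to bound the coefficient of $w_{xy}$ by $1.456\,m$.

*Third points outside $T_{xy}$.* Let $m=M_0<M_1<\cdots$ be the subtree sizes on the path to the root. These points contribute
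$$\frac{m^2}{24}\sum_{j\ge1}\frac{M_j-M_{j-1}}{M_jM_{j-1}}\le\frac m{24}.$$

*Third points inside $T_{xy}$.* Let the child containing $x$ have size $pm$. Order its other leaves $u$ by increasing $|T_{xu}|$. The $j$-th has $|T_{xu}|\ge j+1$. Leaf $u$ contributes $\phi(|T_{xu}|)$, where
$$\phi(s)=\frac32\Big(1-\frac s{12m\sqrt p}\Big)^2 .$$
The function $\phi$ decreases and exceeds $1$ on $[0,pm]$. Together with one unit from the additive term, this child therefore contributes at most
$$\int_0^{pm}\phi=\frac{3m}2\Big(p-\frac{p^{3/2}}{12}+\frac{p^2}{432}\Big)\le\frac{3m}2\Big(p-\frac{35}{432}p^{3/2}\Big).$$

The other child gives the same bound with $1-p$. Since $p^{3/2}+(1-p)^{3/2}\ge1/\sqrt2$, the total coefficient is at most
$$m\Big[\frac32\Big(1-\frac{35}{432\sqrt2}\Big)+\frac1{24}\Big]<1.456\,m .\qquad∎$$

## C. Supplementary material for Section 5

### C.1. The sequential property

Let $Y\subseteq X$. If the points of $Y$ coincide, we use the fact that a uniform binary tree restricts to a uniform binary tree.

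Otherwise, follow the recursive calls that contain all of $Y$. By the strong Markov property, their processes concatenate to one Poisson process. Cutters that miss $\mathrm{Conv}(Y)$ do not affect the restriction to $Y$. The first cutter that meets it acts exactly as in $\mathrm{TWIN}(Y,t_0)$, after which the parts evolve independently. Induction on $|Y|$, for all starting times $t_0$, proves the restriction property.

Insertion can be made explicit by storing the cutter of each call. To insert $x$ into a call $(U,t_0)$ with stored time $t$, sample the cutters in $(t_0,t)$ that meet $\mathrm{Conv}(U\cup\{x\})$ but miss $\mathrm{Conv}(U)$. If there is one, the earliest makes $x$ a sibling of the subtree on $U$. Otherwise, route $x$ by the stored cutter. Terminal calls have $t=\infty$, and a coincident point is attached at a uniformly random position.

### C.2. Proof of Theorem 5.1

Scaling space and inversely scaling time preserves the process. We may therefore normalize any triplet to $S=1$. Let $p_e$ be the probability that TWIN keeps side $e$. URRH keeps it with probability $1-e$, and so splits $c$ with probability $c$.

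**Lemma C.1.** *There are absolute constants $\lambda>0$ and $\eta\in(0,1)$ such that, for all $\epsilon\in(0,1]$:*

*(a) $p_e\le(1+\epsilon)(1-e)$ for every side $e$;*

*(b) $p_a+p_b\le(1-\epsilon\eta)c$ whenever $0<c\le0.45$.*

*Proof.* Let $I$ be the interval spanned by the three projections $g\cdot x$, $g\cdot y$, $g\cdot z$, and let $L$ be its length. Then $\mathbb EL=1$, and the hyperplanes that cut the triplet and keep $e$ have measure $1-e$.

Let $\Psi_e(w)$ be the expected length of the set of $s\in I$ such that the cut at $s$ keeps $e$ and $s-w\in I$. This measures twins at offset $w$ whose leading hyperplane already cuts the triplet. Thus
$$0\le\Psi_e\le1-e,\qquad \Psi:=\Psi_a+\Psi_b+\Psi_c=\mathbb E(L-w)_+\le1 .$$

At time $t$, cutters with outcome $e$ arrive at rate
$$r_e(t)=(1+\epsilon)(1-e)-\epsilon\Psi_e(\lambda/t).$$
The total rate $r(t)$ lies in $[1,2]$. With $H(t)=\int_0^tr$, we have $p_e=\int_0^\infty r_e\exp(-H)\,dt$. Part (a) follows from $r_e\le(1+\epsilon)(1-e)r$. Moreover,
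$$c-p_a-p_b=\epsilon\int_0^\infty G(\lambda/t)\exp(-H(t))\,dt,\qquad G=\Psi_a+\Psi_b-c\Psi\ge-c.\tag{6}$$

We now show that $G(w)$ is positive for large $w$. Let $c=d_{xy}$, and let $\ell$ be the distance from $g\cdot z$ to the interval between $g\cdot x$ and $g\cdot y$. The length defining $\Psi_c$ is at most $(L-w)_+$ if $z$ projects highest. It is $(\ell-w)_+$ if $z$ projects lowest, and zero otherwise. The symmetry $g\mapsto-g$ therefore gives
$$\Psi_a+\Psi_b\ge\Delta/2,\qquad \Delta:=\mathbb E(L-w)_+-\mathbb E(\ell-w)_+ .$$

Put $U=g\cdot(\frac{x+y}2-z)$, $V=g\cdot\frac{x-y}2$ and $q(w)=\Pr[|U|>w]$. We have $\frac12\le a-\frac c2\le\|\frac{x+y}2-z\|\le1$, so $\frac14\le\operatorname{Var}U\le2$.

Since $L\ge|U|+|V|$ and $\ell\le|U|$,
$$\Delta\ge\mathbb E\big[|V|\,1_{|U|>w}\big]\ge\tfrac c2\,q(w).$$
The second inequality is Chebyshev's association inequality. It applies because $\mathbb E[|V|\mid U]$ is nondecreasing in $|U|$ for a centered Gaussian pair.

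Shifting the Gaussian density gives $q(w+s)\le\exp(-ws/2)\,q(w)$ for $s\ge0$. Consequently,
$$\mathbb E(\ell-w)_+\le\frac{2q(w)}w\le\frac{4\Delta}{cw},\qquad\text{so}\qquad c\Psi\le\Big(c+\frac4w\Big)\Delta .$$
For $c\le0.45$ and $w\ge160$, we conclude that
$$G(w)\ge\Big(\frac12-c-\frac4w\Big)\Delta\ge\frac{c\,q(w)}{80}.$$

Let $q_0=\Pr[|N(0,1)|>2560]>0$, so that $q(w)\ge q_0$ for $w\le1280$. The integrand in (6) is nonnegative for $t\le\lambda/160$. Keep only $t\in[\lambda/1280,\lambda/640]$ from that range, and use $G\ge-c$ for $t>\lambda/160$. Since $t\le H(t)\le2t$,
$$\frac{c-p_a-p_b}{\epsilon c}\ge\frac{q_0}{80}\cdot\frac\lambda{1280}\exp\Big(-\frac\lambda{320}\Big)-\exp\Big(-\frac\lambda{160}\Big)=:\eta .$$
For a sufficiently large absolute $\lambda$, this lies in $(0,1)$. ∎

*Proof of Theorem 5.1.* Coincident points are always kept together against a different point, so assume $c>0$. Write $a=1-\frac c2+h$ and $b=1-\frac c2-h$. The pair $(c,h)$ lies in the compact set $0\le h\le\min(\frac c2,1-\frac{3c}2)$.

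Let $R_e$ be the relative loss from keeping $e$ in place of $c$. It is $(e-c)/c$ in case 4 and $(e-c)/e$ in case 5. The expected relative loss of URRH is $\rho=(1-a)R_a+(1-b)R_b$. Direct calculation gives the following.

- In case 4, $\rho\le1-\frac{3c}2$. This bound has its unique maximum $\rho^*=1$ at $(0,0)$.
- In case 5, $\rho=3c-\dfrac{c(2-c)}{(1-c/2)^2-h^2}$. This is continuous, with unique maximum $\rho^*=10-4\sqrt6$ at $h=0$ and $c=2-\sqrt{8/3}<0.37$.

Both maximizers lie in the relatively open set
$$\mathcal N=\{c<0.45,\ \ a-c<(1+\eta/2)(b-c)\}.$$
By compactness, there is an absolute $\eta'>0$ such that $\rho\le(1-\eta')\rho^*$ outside $\mathcal N$, in both cases. Choose $\epsilon=\min(\eta',10^{-4})$.

Outside $\mathcal N$, Lemma C.1(a) bounds the expected relative loss of TWIN by $(1+\epsilon)(1-\eta')\rho^*\le(1-\epsilon^2)\rho^*$.

Inside $\mathcal N$, we have $0\le R_a-R_b\le\eta R_b/2$, $1-a\le c$ and $\rho\le2cR_b$. Both parts of the lemma then bound the loss by
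$$(p_a+p_b)R_b+p_a(R_a-R_b)\le\rho-\epsilon\eta cR_b+\epsilon c(R_a-R_b)\le\Big(1-\frac{\epsilon\eta}4\Big)\rho .$$

So every triplet has expected relative loss at most $\rho^*-\gamma$, for an absolute $\gamma>0$. Summing over triplets proves cases 4 and 5.

For the other four cases, measure loss against the bound obtained by keeping the shortest side of every triplet. By Lemma C.1(a), the loss of TWIN is at most $1+\epsilon$ times that of URRH. The loss of URRH is at most $2\,\mathrm{Opt}$. For costs this follows from Theorem 4.1, and for revenues it holds because the shortest side is kept with probability at least $\frac13$. Each ratio therefore worsens by at most $2\epsilon$. ∎

### C.3. Proof of Theorem 5.2

We use two standard inequalities, with logarithms in base $2$. A set of $m$ hypercube vertices spans at most $\frac m2\log m$ edges (Harper, 1964). The binary entropy satisfies $H_2(p)\ge4p(1-p)$.

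We claim that every binary tree $T$ on $m$ hypercube vertices satisfies
$$\sum_{\text{edges }xy}(m-|T_{xy}|)\le F(m):=\frac{m^2}2\log m-m(m-1).$$
This is clear for $m=1$. If the root has children of sizes $m_1$ and $m_2$, induction bounds the sum by
$$F(m_1)+F(m_2)+\frac{m_1m_2}2(\log m_1+\log m_2)=F(m)-\frac{m^2}2H_2\Big(\frac{m_1}m\Big)+2m_1m_2\le F(m).$$

For the whole cube, with $N=2^d$ vertices and $dN/2$ edges, the claim gives $\sum_{\text{edges}}|T_{xy}|\ge N(N-1)$. Run the algorithm on the cube, and choose a uniform edge $xy$ and an independent uniform vertex $z$. Then
$$\Pr[z\in T_{xy}]\ge\frac2d\,(1-2^{-d}).$$

By Hoeffding's inequality, $d_{xz}\ge d/2-d^{2/3}$ except with probability $\exp(-2d^{1/3})=o(1/d)$. So some triplet has $d_{xy}=1$, has both other sides at least $(\frac12-o(1))d$, and splits $xy$ with probability at least $(2-o(1))/d$.

By the restriction property, the same holds when this triplet is the entire input. Its optimal MW Cost is $1$, while the expected cost of the algorithm is at least $2-o(1)$. ∎
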